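# Estimating the Stability Space in High Dimensions: Partial Least Squares Is Optimal up to Integration Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of the stability space of a multivariate time series that is both high-dimensional and of mixed integration order. Vásquez Martínez et al. (2025) state that Partial Least Squares (PLS) estimates this space at rate $T^{-1}$ in a cointegrated $\mathsf I(1)$ autoregression of fixed dimension and known rank. We consider $m$ series with an unknown number $k$ of trends of orders one and two, allowing serial dependence, endogeneity and multicointegration. We prove that the PLS error is $O_p(\sqrt{km}/T)$ whenever $km=o(T^2)$, and that it is smaller by a factor $k/T$ in the $\mathsf I(2)$ directions. No estimator improves these rates or this range of dimensions. The restriction on the order is also sharp. A single $\mathsf I(3)$ trend can make PLS inconsistent with only polylogarithmically many series, whereas Principal Component Analysis remains optimal for every order. The main tool is a deterministic perturbation bound for PLS whose constants do not depend on the dimension or on the number of deflation steps.

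## 1. Introduction

Economic and environmental panels often contain hundreds of series observed over a short period. Some are stationary, while others must be differenced once or twice. The linear combinations that are stationary form the *stability space* of Vásquez Martínez et al. (2025), which extends the cointegration space of Engle and Granger (1987) to such panels.

Let $X_1,\dots,X_T$ be a sample in $\mathbb R^m$, let $r$ be the dimension of this space, and let $k=m-r$ be the number of trends. The space can be estimated by Principal Component Analysis (PCA), following Harris (1997), or by PLS regression of $X_n$ on $X_{n-1}$, following Muriel et al. (2012). Proposition 4.3 of Vásquez Martínez et al. (2025) states that the PLS error is $O_p(T^{-1})$ for a $\mathsf{CI}(1,1)$ autoregression with $m$ fixed and $r$ known. Its proof compares PLS with PCA up to a remainder $o_p(1)$, which is too large to transfer the rate. Mixed orders and large $m$, the cases that motivate the stability space, are studied there numerically.

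The closest theory for these cases concerns other estimators. Zhang et al. (2019) allow mixed orders in an eigenanalysis of autocovariances, with $m=o(T^{1/2})$. When $m$ grows, they also restrict the dependence between the trends and the stationary part. For $\mathsf I(1)$ trends, their bound on the root mean square sine of the principal angles is $k\sqrt m/T$. The factor models of Bai (2004) and Gao and Tsay (2021) allow larger $m$, but have a fixed number of trends whose strength grows with $m$; see also Ammon et al. (2026) for long-memory factors.

PLS raises a further difficulty, since each component is computed from data deflated by all the previous ones. The bounds of Finocchio and Krivobokova (2023) and Castelli et al. (2024) use the Krylov structure of a single response, and Léger and Chatelain (2025) analyse the undeflated cross-covariance. Here there are $m$ responses, the number of deflations diverges, and the relevant singular values have different orders of magnitude.

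We prove the following results.

1. For trends of order at most two, PLS estimates the stability space at rate $\sqrt{km}/T$ in the largest principal angle, and a stopping rule recovers $r$, whenever $km=o(T^2)$ (Theorem 4.4). In fixed dimension, finite variance is enough.
2. The rate and the condition $km=o(T^2)$ are optimal among all estimators (Proposition 5.2).
3. Order two cannot be replaced by order three for PLS (Theorem 5.3), although PCA is optimal for every order (Proposition 4.1).

Section 2 presents the model, and Section 3 describes its stability space. Section 4 contains the estimators and the upper bounds. Section 5 gives examples, including those that establish sharpness, and Section 6 is a discussion. All proofs are in the Appendix.

## 2. Cointegration notion

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $s_i(M)$ for the $i$-th largest singular value of $M$. The pseudoinverse of $M$ is $M^+$, the projection onto $\operatorname{Col}M$ is $P_M$, and $Q_M=I-P_M$. Put $\Delta^{-1}\epsilon_n=\sum_{i=1}^n\epsilon_i$, and define $\Delta^{-j}$ by iteration.

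**Assumption 1.** For a fixed integer $d\ge1$,

$$
X_n=\sum_{j=1}^d C_j\Delta^{-j}\epsilon_n+\eta_n,\qquad \eta_n=\sum_{i\ge0}\Psi_i\epsilon_{n-i},\qquad n\ge1. \tag{1}
$$

The $\epsilon_n\in\mathbb R^p$ are i.i.d. with mean zero and identity covariance. The innovations with $n\le0$ may instead be set to zero.

The same innovations drive all the terms in (1), so no exogeneity is imposed. The differences of an $\mathsf I(2)$ trend may also cointegrate with the $\mathsf I(1)$ trends, as in the multicointegrated systems of Johansen (1992).

## 3. Stability Space

**Definition 3.1** (Vásquez Martínez et al., 2025). The stability space $\mathcal H^S$ consists of the vectors $v$ for which $v'X_n$ is stationary. With zero initial values, stationarity is understood asymptotically.

Let $\mathcal V_j=\operatorname{Col}[C_j,\dots,C_d]$ and $\mathcal V_{d+1}=\{0\}$. The variance of $v'X_n$ diverges unless $v\perp\mathcal V_1$, so $\mathcal H^S=\mathcal V_1^\perp$. Let $\beta\in\mathbb R^{m\times r}$ be an orthonormal basis of $\mathcal H^S$.

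Let $A_j\in\mathbb R^{m\times k_j}$ be an orthonormal basis, possibly empty, of $\mathcal V_j\cap\mathcal V_{j+1}^\perp$. Its columns are the $\mathsf I(j)$ directions. We write

$$
A=\beta_\perp=[A_1,\dots,A_d],\qquad k=k_1+\dots+k_d,
$$

and suppose that $1\le k<m$. The model, including $m$, $k$ and $p$, may depend on $T$.

**Assumption 2.** For a constant $K\ge1$ and all $j$ and $a$,

$$
\|C_j\|\le K,\qquad \sum_{i\ge0}(1+i)\|\Psi_i\|\le K,\qquad \|C_j'A_ja\|\ge\|a\|/K .
$$

In addition, one of the following holds:

- (a) the model does not depend on $T$;
- (b) $km=o(T^2)$, and the coordinates of $\epsilon_n$ are independent with $\mathbb E e^{t\epsilon_{n,i}}\le e^{K^2t^2/2}$ for all real $t$.

**Remark 1.** The matrix $C_j'A_j$ is always injective. In case (a), the only requirement is therefore the summability of the $\Psi_i$. In case (b), $m$ may be much larger than $T$, and the strength of the trends does not grow with $m$.

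## 4. Methodology

Both methods use the matrices

$$
\mathbf X=[X_1,\dots,X_{T-1}]',\qquad \mathbf Y=[X_2,\dots,X_T]'. \tag{2}
$$

As in the proof of Vásquez Martínez et al. (2025, Proposition 4.3), these are neither centred nor rescaled. If $\hat\beta\in\mathbb R^{m\times r}$ has orthonormal columns, then $\|P_{\beta_\perp}\hat\beta\|=\|A'\hat\beta\|$ is the sine of the largest principal angle between $\operatorname{Col}\hat\beta$ and $\mathcal H^S$.

### 4.1. PCA

Let $\hat\beta_{\rm PCA}$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues of $\mathbf X'\mathbf X$.

**Proposition 4.1.** *Under Assumptions 1 and 2, for any $d$, the estimator $\hat\beta=\hat\beta_{\rm PCA}$ satisfies*

$$
\|\mathbf XP_{\beta_\perp}\hat\beta\|=O_p(\sqrt m),\qquad
\|A_j'\hat\beta\|=O_p\!\left(\frac{\sqrt{km}}{T}\Big(\frac kT\Big)^{j-1}\right),\quad j=1,\dots,d. \tag{3}
$$

The first bound controls the non-stationary part left in the estimated scores. Its sum of squares over the whole sample is $O_p(m)$, uniformly over unit combinations of the columns of $\hat\beta$.

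### 4.2. PLS

We use the usual PLS iteration (Höskuldsson, 1988), written in terms of accumulated projections.

**Algorithm 1.** Set $Q_0=I$. For $i=1,2,\dots$:

- *Step 1.* Form $M_i=\mathbf X'Q_{i-1}\mathbf Y$ and $\sigma_i=\|M_i\|$. Stop if $\sigma_i=0$.
- *Step 2.* Choose unit vectors $w_i,c_i$ with $M_ic_i=\sigma_iw_i$ and $M_i'w_i=\sigma_ic_i$.
- *Step 3.* Compute the score $t_i=Q_{i-1}\mathbf Xw_i$, and set $q_i=t_i/\|t_i\|$ and $Q_i=Q_{i-1}-q_iq_i'$.

Ties in Step 2 may be broken arbitrarily. With $W_i=[w_1,\dots,w_i]$, the matrix $I-Q_i$ is the rank-$i$ projection onto $\operatorname{Col}(\mathbf XW_i)$. The weights are orthonormal, because $w_j'M_i=0$ for $j<i$. Writing $\nu_i=\sigma_i/\|t_i\|$, we also have

$$
\mathbf Y'q_i=\nu_ic_i,\qquad M_{i+1}=M_i-\nu_i\mathbf X'q_ic_i'. \tag{4}
$$

Let $\hat\beta_{\rm PLS}$ be any orthonormal basis of $(\operatorname{Col}W_k)^\perp$. If the algorithm runs for $m$ steps, one may take the usual estimator $[w_{k+1},\dots,w_m]$. Our definition also applies when $m\ge T$.

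The following identity prevents errors from accumulating over the deflations. It is analogous to the energy identity of the Kaczmarz iteration (Kwapień and Mycielski, 2001).

**Lemma 4.2.** *If $v\perp w_1,\dots,w_i$, then*

$$
\|\mathbf Y'Q_i\mathbf Xv\|^2=\|\mathbf Y'\mathbf Xv\|^2+\sum_{j=1}^i\nu_j^2\,(q_j'\mathbf Xv)^2 .
$$

It leads to a perturbation bound that involves no stochastic model.

**Theorem 4.3.** *Let $\mathbf X$ and $\mathbf Y$ be any matrices with the same number of rows, and let $[A,\beta]$ be orthogonal, where $A$ has $k$ columns. Put $F=\mathbf XA$, $U=\mathbf X\beta$ and $s=s_k(F)>0$. Suppose that, for some $\kappa\ge1$,*

$$
\mathbf Y\mathbf Y'\preceq\kappa^2(\mathbf X\mathbf X'+s^2I),\qquad
\mathbf X\mathbf X'\preceq\kappa^2(\mathbf Y\mathbf Y'+s^2I),\qquad
s_k(\mathbf X'\mathbf Y)\ge s^2/\kappa, \tag{5}
$$

*and that $\|U\|\le s/(30\kappa^3)$. Then Algorithm 1 completes at least $k$ steps, $\|Q_k\mathbf X\|\le2\|U\|$, and*

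$$
s\|A'\hat\beta_{\rm PLS}\|\le\|FA'\hat\beta_{\rm PLS}\|\le 2\|P_FU\|+\frac{6\kappa^3}{s}\|\mathbf Y'Q_FU\|. \tag{6}
$$

**Remark 2.** Write $s_i=s_i(\mathbf X)$. Suppose that $s_k>0$, $\|\mathbf Y-\mathbf X\|\le s_k/2$ and $s_{k+1}\le s_k/240$. Take $A$ to be the first $k$ principal directions. Then (5) holds with $\kappa=2$, and $P_FU=0$. The sine of the largest angle between the PLS and PCA spaces is therefore at most

$$
48\,s_{k+1}\big(s_{k+1}+\|\mathbf Y-\mathbf X\|\big)/s_k^2 .
$$

This comparison needs no gaps among $s_1,\dots,s_k$, and it does not depend on the source of the non-stationarity.

When $r$ is unknown, we stop the algorithm at

$$
\hat k=\min\Big\{i\ge0:\ \|Q_i\mathbf X\|^2<T\sqrt{(T+m)/(i+1)}\ \text{ or }\ \sigma_{i+1}=0\Big\}.
$$

Our main result is the following.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold with $d\le2$, and apply Algorithm 1 to (2). Then $\mathbb P(\hat k=k)\to1$, and $\hat\beta_{\rm PLS}$ satisfies (3). In particular,*

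$$
\|P_{\beta_\perp}\hat\beta_{\rm PLS}\|=O_p\!\left(\frac{\sqrt{km}}T\right),\qquad
\|A_2'\hat\beta_{\rm PLS}\|=O_p\!\left(\frac{k^{3/2}\sqrt m}{T^2}\right).
$$

*The same bounds therefore hold when $k$ is replaced by $\hat k$ in the definition of the estimator.*

## 5. Examples

### 5.1. Low-dimensional example

Consider a fixed autoregression $\Pi(L)X_n=\Sigma^{1/2}\epsilon_n$, where $L$ is the lag operator and $\Sigma$ is positive definite. Assume zero initial values and i.i.d. innovations with mean zero and identity covariance. Suppose that $z=1$ is the only zero of $\det\Pi(z)$ in the closed unit disc, and let $d$ be the order of the pole of $\Pi(z)^{-1}$ there.

Subtracting the principal part of $\Pi(z)^{-1}$ at $z=1$ gives (1) with geometrically decaying $\Psi_i$. Hence Assumption 2(a) holds, and Theorem 4.4 gives the following.

**Corollary 5.1.** *If $d\le2$, then $m-\hat k$ is consistent for $r$, and*

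$$
P_{\beta_\perp}\hat\beta_{\rm PLS}=O_p(T^{-1}),\qquad A_2'\hat\beta_{\rm PLS}=O_p(T^{-2}).
$$

The case $d=1$ with $r$ known is the proposition of Vásquez Martínez et al. (2025). The two rates agree with those of regression in higher-order integrated systems of known structure (Stock and Watson, 1993).

### 5.2. High-dimensional example

Fix $j\ge1$, and let $\epsilon_n=(\epsilon_{1n}',\epsilon_{2n}')'$ be standard Gaussian in $\mathbb R^k\times\mathbb R^r$. For $\|\Theta\|\le1$, consider

$$
X_n=\begin{pmatrix}x_n\\ \Theta x_n+\epsilon_{2n}\end{pmatrix},\qquad x_n=\Delta^{-j}\epsilon_{1n}. \tag{7}
$$

All the trends have order $j$, so $A=A_j$. The coefficient and tail bounds of Assumption 2 hold with $K=2$.

**Proposition 5.2.** *There is $c>0$, depending only on $j$, such that for all $T\ge2$, all $1\le k<m$, and every estimator $\tilde\beta$ with $r$ orthonormal columns,*

$$
\sup_{\|\Theta\|\le1}\mathbb P_\Theta\left(\|A_j'\tilde\beta\|\ge c\min\Big\{1,\frac{\sqrt{km}}T\Big(\frac kT\Big)^{j-1}\Big\}\right)\ge\frac12 .
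$$

Thus each directional rate in (3) is minimax for given $(m,k,T)$. Taking $j=1$ shows that $km=o(T^2)$ is necessary for uniform consistency.

**Remark 3.** For fixed $m$ and trends of order $j\ge2$, Zhang et al. (2019, Theorem 1) state the order $T^{-(2j-1)}$ for their estimator. By Proposition 5.2, no order smaller than $T^{-j}$ can hold uniformly over (7).

### 5.3. An example with a third-order trend

Let $\epsilon_n=(\epsilon_{0n},\epsilon_{1n}',\epsilon_{2n}')'$ be standard Gaussian in $\mathbb R\times\mathbb R^{k-1}\times\mathbb R^r$, and let

$$
X_n=\big(\Delta^{-3}\epsilon_{0n},\ \Delta^{-1}\epsilon_{1n}',\ \epsilon_{2n}'\big)'. \tag{8}
$$

The panel consists of one $\mathsf I(3)$ series, $k-1$ random walks and $r$ white noises, all independent.

**Theorem 5.3.** *In model (8), suppose that $k/\log T\to\infty$ and $k^9\le r\le T$. Then Assumptions 1 and 2(b) hold with $d=3$. Nevertheless, even with $r$ known,*

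$$
\|P_{\beta_\perp}\hat\beta_{\rm PLS}\|\longrightarrow1\quad\text{in probability}.
$$

For instance, take $k=\lceil\log^2T\rceil$ and $r=k^9$. The PCA error is $T^{-1}$ up to logarithmic factors, while the PLS estimate contains a direction almost orthogonal to $\mathcal H^S$.

The reason is that the first deflation removes the $\mathsf I(3)$ series from $\mathbf X$ but leaves its $\mathsf I(2)$ difference in $\mathbf Y$. This residual dominates the other responses. PLS then behaves like its single-response version, which is a Lanczos bidiagonalisation (Eldén, 2004), and it reaches a stationary direction before it has extracted all the random walks.

## 6. Discussion

For panels that mix $\mathsf I(0)$, $\mathsf I(1)$ and $\mathsf I(2)$ behaviour, PLS is rate optimal throughout the range of dimensions in which uniform consistency is possible. It needs neither the rank nor the orders of the individual series. From order three onwards, PLS and PCA are no longer interchangeable, and only PCA keeps this guarantee.

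Some questions remain open. The stopping rule is consistent under any fixed change of units, but it is not scale invariant in finite samples. We have not analysed selection by stationarity tests or data-dependent standardisation. In growing dimension we assume sub-Gaussian innovations. Finally, Theorem 5.3 does not settle the behaviour of PLS when $d\ge3$ and $k=O(\log T)$.

## References

Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Ammon, D., Hartl, T., Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel data. *J. Econometrics* 122.

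Castelli, L., Gannaz, I., Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

Demko, S., Moss, W.F., Smith, P.W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

Eldén, L. (2004). Partial least-squares vs. Lanczos bidiagonalization I. *Comput. Statist. Data Anal.* 46.

Engle, R.F., Granger, C.W.J. (1987). Co-integration and error correction: representation, estimation, and testing. *Econometrica* 55.

Finocchio, G., Krivobokova, T. (2023). An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.

Gao, Z., Tsay, R.S. (2021). Modeling high-dimensional unit-root time series. *Int. J. Forecasting* 37.

Harris, D. (1997). Principal components analysis of cointegrated time series. *Econometric Theory* 13.

Höskuldsson, A. (1988). PLS regression methods. *J. Chemometrics* 2.

Jeong, H., Li, X., Plan, Y., Yılmaz, Ö. (2022). Sub-Gaussian matrices on sets: optimal tail dependence and applications. *Comm. Pure Appl. Math.* 75. arXiv:2001.10631.

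Johansen, S. (1992). A representation of vector autoregressive processes integrated of order 2. *Econometric Theory* 8.

Koltchinskii, V., Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015.

Kwapień, S., Mycielski, J. (2001). On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. *Studia Math.* 148.

Léger, V., Chatelain, F. (2025). High-dimensional partial least squares: spectral analysis and fundamental limitations. arXiv:2512.15684.

Mei, Z., Shi, Z. (2024). On LASSO for high dimensional predictive regression. *J. Econometrics* 242.

Muriel, N., et al. (2012). A PLS based approach to cointegration analysis. As cited in Vásquez Martínez et al. (2025).

Phillips, P.C.B., Solo, V. (1992). Asymptotics for linear processes. *Ann. Statist.* 20.

Stock, J.H., Watson, M.W. (1993). A simple estimator of cointegrating vectors in higher order integrated systems. *Econometrica* 61.

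Vásquez Martínez, R., González Farías, G., Márquez Urbina, J.U., Corona, F. (2025). Over the stability space of a multivariate time series. arXiv:2506.22407.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, R., Robinson, P., Yao, Q. (2019). Identifying cointegration by eigenanalysis. *J. Amer. Statist. Assoc.* 114. arXiv:1505.00821.

## Appendix A. Proofs of Theoretical Results

### A.1. Deterministic results

**Proof of Lemma 4.2:** By (4),

$$
M_{j+1}'v=M_j'v-\nu_j(q_j'\mathbf Xv)c_j .
$$

For $j\le i$ the two terms are orthogonal, since $c_j'M_j'v=\sigma_jw_j'v=0$. Take squared norms and sum over $j$. ∎

**Proof of Theorem 4.3:** Put $u=\|U\|$, $\rho=3\kappa^3$ and $\varepsilon=\rho u/s\le1/10$. Let $x_i=\|Q_{i-1}\mathbf X\|$ and $y_i=\|Q_{i-1}\mathbf Y\|$. Both sequences are non-increasing.

*Step 1: bounds for a single iteration.* Let $i\le k$. Since $I-Q_{i-1}$ has rank less than $k$, we have $x_i\ge s$ and $\sigma_i\ge s_k(\mathbf X'\mathbf Y)\ge s^2/\kappa$. In particular, the $i$-th iteration is completed.

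The second inequality in (5) gives a factorisation $\mathbf X=\mathbf Y\Phi+sE$ with $\|\Phi\|,\|E\|\le\kappa$; take the two blocks of $[\mathbf Y,sI]^+\mathbf X$. Hence

$$
x_i^2=\|\mathbf X'Q_{i-1}\mathbf X\|\le\kappa\sigma_i+\kappa sx_i,
$$

which implies $x_i^2\le2\kappa\sigma_i+\kappa^2s^2\le\rho\sigma_i$. In the same way, $y_i^2\le\rho\sigma_i$. Since $\|t_i\|\le x_i$ and $\sigma_i\beta'w_i=U'Q_{i-1}\mathbf Yc_i$, we obtain

$$
\nu_i\ge\frac{\max(x_i,y_i)}\rho\ge\frac s\rho,\qquad \|\beta'w_i\|\le\frac{uy_i}{\sigma_i}\le\frac{\rho u}{x_i}\le\varepsilon. \tag{9}
$$

*Step 2: the errors do not accumulate.* Let $\delta_i=\|\beta'W_i\|$, with $\delta_0=0$. Choose a unit vector $b\in\operatorname{Col}\beta$ such that $\alpha=W_i'b$ has norm $\delta_i$, and put $v=b-W_i\alpha$. Then $v\perp\operatorname{Col}W_i$ and $Q_i\mathbf Xv=Q_i\mathbf Xb$. Lemma 4.2 and (9) give

$$
\|(I-Q_i)\mathbf Xv\|\le\frac{\|\mathbf Y'Q_i\mathbf Xb\|}{\min_{j\le i}\nu_j}\le\frac{y_{i+1}u}{y_i/\rho}\le\rho u .
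$$

Therefore $\mathbf XW_i\alpha=(I-Q_i)\mathbf X(b-v)$ has norm at most $(1+\rho)u$. On the other hand,

$$
\|\mathbf XW_i\alpha\|\ge s\|A'W_i\alpha\|-u\ge s\,\delta_i\sqrt{1-\delta_i^2}-u .
$$

Thus $\delta_i\sqrt{1-\delta_i^2}\le3\varepsilon$. Also $\delta_i^2\le\delta_{i-1}^2+\varepsilon^2$, by (9).

If $\delta_{i-1}\le4\varepsilon$, the last inequality gives $\delta_i^2\le0.17$. The preceding one then gives $\delta_i\le3\varepsilon/\sqrt{0.83}\le4\varepsilon$. By induction, $\delta_k\le0.4$.

*Step 3: the refined bound.* We can now write $\operatorname{Col}W_k=\operatorname{Col}(A+\beta L)$, where $L=\beta'W_k(A'W_k)^{-1}$ and $\|L\|\le1/2$. Let $V=\beta-AL'$ and $e=\|FL'\|$. Up to a rotation, $\hat\beta_{\rm PLS}=V(I+LL')^{-1/2}$. Consequently,

$$
\|FA'\hat\beta_{\rm PLS}\|\le e,\qquad \|L\|\le e/s .
$$

Write $Q=Q_k$ and $P=I-Q$. From $QF=-QUL$ we get $\|Q\mathbf X\|\le2u$ and $Q\mathbf XV=QU(I+LL')$. Since $P$ and $P_F$ have the same rank, we also get

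$$
\|Q_FP\|=\|QP_F\|=\|QULF^+\|\le ue/s^2 .
$$

Applying $P_F$ to $\mathbf XV=U-FL'$ gives

$$
FL'=P_FU-P_FP\mathbf XV-P_FQU(I+LL').
$$

We bound $\|P\mathbf XV\|$ by Lemma 4.2 and (9), and obtain

$$
e\le\|P_FU\|+\frac{5\rho}{4s}\|\mathbf Y'QU\|+\frac{5u^2}{4s^2}\,e. \tag{10}
$$

The first inequality in (5), together with $\mathbf X\mathbf X'=FF'+UU'$, implies $\|Q_F\mathbf Y\|\le2\kappa s$ and $\|F^+\mathbf Y\|\le2\kappa$. Moreover,

$$
U'Q\mathbf Y=U'Q_F\mathbf Y-U'PQ_F\mathbf Y-U'QULF^+\mathbf Y .
$$

Hence $\|\mathbf Y'QU\|\le\|\mathbf Y'Q_FU\|+4\kappa u^2e/s$. After substitution in (10), the coefficient of $e$ on the right is $(5\rho\kappa+5/4)u^2/s^2<1/50$. Rearranging proves (6). ∎

### A.2. Stochastic bounds

In this subsection Assumptions 1 and 2 hold. We take $d\ge2$, setting $C_2=0$ if necessary.

We write $a\lesssim b$ if, for every $\delta>0$, there is a constant $C$ such that $a\le Cb$ with probability at least $1-\delta$ for all large $T$. The inequality must hold *simultaneously for all the vectors appearing in it*. Constants may depend on $d$ and $K$, and in case (a) on the model.

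Put

$$
\ell=T/k,\qquad \tau=T/\sqrt k=\ell\sqrt k,\qquad N=\operatorname{diag}(\ell^{j-1}I_{k_j})_{j\le d}.
$$

Since $k\le m$ and $km=o(T^2)$,

$$
\ell\to\infty,\qquad \sqrt T=\tau\ell^{-1/2},\qquad \sqrt{T+m}=o(\tau),\qquad T+m=O(\tau\sqrt m). \tag{11}
$$

Let $\bar X$, $\mathcal E$ and $\bar\eta$ have rows $X_n'$, $\epsilon_n'$ and $\eta_n'$ for $n=1,\dots,T$. Let $J_0$ delete the last row and $J_1$ the first. Define

$$
\bar F=\bar XA,\quad F=J_0\bar F,\quad G=J_1\bar F,\quad D=G-F,\quad U=\mathbf X\beta,\quad U_+=\mathbf Y\beta .
$$

Let $S$ be the $T\times T$ lower triangular matrix of ones, and put $\Delta=S^{-1}$ and $R=S/\ell$. Then $D=J_1\Delta\bar F$, and

$$
\bar FN^{-1}=\ell\sum_{j=1}^dR^j\mathcal E\Lambda_j+\bar\eta AN^{-1},\qquad \Lambda_ja=\sum_{i\ge j}\ell^{j-i}C_j'A_ia_i . \tag{12}
$$

Here $a_i$ is the $i$-th block of $a$. We have $\|\Lambda_j\|\le K$ and $\|\Lambda_ja-C_j'A_ja_j\|\le K\|a\|/\ell$. Hence $\sum_j\|\Lambda_ja\|^2\ge c\|a\|^2$ for large $T$.

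*Properties of $R$.* The singular values of $S$ are $1/\{2\sin((2i-1)\pi/(4T+2))\}$. By Weyl's inequality for products,

$$
s_i(R^j)\le C(k/i)^j,\qquad s_i(J_0R)\ge ck/i\quad(i<T). \tag{13}
$$

Since $S+S'\succeq0$, we have $\|(I+R/t)z\|^2\ge\|z\|^2+\|Rz/t\|^2$ for $t>0$. Thus

$$
\|(I+R/t)^{-1}\|\le1,\qquad \|(I+R/t)^{-1}R\|\le t, \tag{14}
$$

and the same holds for $R'$.

Applying $(I+R'/t)^{-1}$ to $R'z+R'^2z/t$ gives $\|R'z\|\le t\|z\|+\|R'^2z\|/t$. Optimising over $t$ yields the Kallman–Rota inequality $\|R'z\|^2\le4\|z\|\|R'^2z\|$. The sequence $2^{i^2}\|R'^iz\|$ is therefore log-convex, so

$$
\|R'^iz\|\le C(\|R'^jz\|+\|z\|),\qquad 0\le i\le j\le d. \tag{15}
$$

*A deviation inequality.* For deterministic matrices $\Lambda$ and $\Gamma$,

$$
\mathbb E\sup_{\|x\|\le1}\Big|\|\Lambda'\mathcal E'\Gamma x\|-\|\Lambda\|_{\rm HS}\|\Gamma x\|\Big|\le C\|\Lambda\|\|\Gamma\|_{\rm HS}. \tag{16}
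$$

In case (b), this is Theorem 1.1 of Jeong et al. (2022). The matrix $\mathcal E'$ has independent, centred, isotropic sub-Gaussian rows. For such a matrix, that theorem bounds the expected deviation over a set by $C\|\Lambda\|$ times the sum of its Gaussian width and its radius. For the set $\{\Gamma x:\|x\|\le1\}$, both are at most $\|\Gamma\|_{\rm HS}$. In case (a), (16) follows from $\mathbb E\|\Lambda'\mathcal E'\Gamma\|_{\rm HS}^2=\|\Lambda\|_{\rm HS}^2\|\Gamma\|_{\rm HS}^2$, since $p$ is fixed.

Taking $\Gamma=I$ gives $\mathbb E\|\mathcal E\Lambda\|\le C\|\Lambda\|\sqrt{T+\operatorname{rank}\Lambda}$. Applying this to each lag and summing, we obtain

$$
\|\mathcal E\Lambda_j\|+\|\mathcal EC_j'A\|+\|\bar\eta A\|\lesssim\sqrt T,\qquad \|U\|+\|U_+\|\lesssim\sqrt{T+m}. \tag{17}
$$

Next take $\Gamma=R'^j(R^jR'^j+\lambda^2I)^{-1/2}$ with $\lambda\ge1$. By (13),

$$
\|\Gamma\|_{\rm HS}^2\le\sum_{i\ge1}\{1+c\lambda^2(i/k)^{2j}\}^{-1}\le Ck\lambda^{-1/j}.
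$$

Thus, for $\|\Lambda\|\le K$, there is a variable $\xi\ge0$, whose mean is bounded independently of $\lambda$ and $T$, such that for all $z$

$$
\Big|\|\Lambda'\mathcal E'R'^jz\|-\|\Lambda\|_{\rm HS}\|R'^jz\|\Big|\le\xi\sqrt k\,\lambda^{-1/(2j)}\big(\|R'^jz\|+\lambda\|z\|\big). \tag{18}
$$

**Lemma A.1.** *The following bounds hold.*

1. $\|Fa\|\gtrsim\tau\|Na\|$.
2. $\|Da\|\lesssim\ell^{-1/2}\|Fa\|$.
3. $\|P_FU\|\lesssim\sqrt m$.
4. $\min_{i\le k}\sqrt i\,s_i(F)\gtrsim T$.
5. *If $d=2$, then $\|D'z\|\lesssim\min\{\|N^{-1}F'z\|,\|N^{-1}G'z\|\}+\tau\|z\|$ and $\|D'Q_FU\|\lesssim\tau\sqrt m$.*

**Proof of part 1:** We reduce the sample to a multiple of $k$ independent linear forms, as Mei and Shi (2024) do for random walks. We then use the small-ball method of Koltchinskii and Mendelson (2015).

Fix a non-zero $\psi\in C_c^\infty(0,1)$ and a positive integer $\mu$. Let $b=\lfloor(T-1)/(\mu k)\rfloor$, so that $b\to\infty$ and $b/\ell\to1/\mu$. For $0\le i<\mu k$, let $\psi_i=(\psi(n/b-i))_{n\le T}$ and $\phi_i=b^{d-1/2}\Delta'^d\psi_i$.

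For large $b$, the vectors

$$
\phi_i^{(j)}=(S'/b)^j\phi_i=b^{-1/2}(b\Delta')^{d-j}\psi_i,\qquad 0\le j\le d,
$$

are supported in $\{ib+1,\dots,(i+1)b\}$. Their Gram matrix converges to that of the functions $(-1)^{d-j}\psi^{(d-j)}$ in $L^2$. This limit is positive definite, because a non-zero compactly supported function satisfies no non-trivial linear differential equation with constant coefficients.

Define random vectors $\zeta_i\in\mathbb R^k$ by

$$
\zeta_i'a=\phi_i'\sum_jR^j\mathcal E\Lambda_ja=\sum_j(b/\ell)^j\phi_i^{(j)\prime}\mathcal E\Lambda_ja .
$$

They are i.i.d., and

$$
\operatorname{Var}(\zeta_i'a)\ge c\sum_j(b/\ell)^{2j}\|\Lambda_ja\|^2\ge c\mu^{-2d}\|a\|^2 .
$$

We have $\mathbb E|v'\epsilon_n|\ge c\|v\|$, by compactness in case (a) and by bounded fourth moments in case (b). The Marcinkiewicz–Zygmund and Jensen inequalities then give

$$
\mathbb E\Big|\sum_nv_n'\epsilon_n\Big|\ge c\Big(\sum_n\|v_n\|^2\Big)^{1/2}.
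$$

By the Paley–Zygmund inequality, there is $\pi_0>0$, independent of $\mu$, such that $\mathbb P(|\zeta_i'a|\ge\pi_0\mu^{-d})\ge\pi_0$ for every unit vector $a$.

The sets $\{\zeta:|\zeta'a|\ge t\}$ form a class of VC dimension at most $Ck$. The expected supremum of the difference between their empirical and true probabilities is therefore at most $C\sqrt{k/(\mu k)}$ (Vershynin, 2018, Theorem 8.3.23). Hence, with probability at least $1-C/\sqrt\mu$, every unit vector $a$ satisfies $|\zeta_i'a|\ge\pi_0\mu^{-d}$ for at least $\pi_0\mu k/2$ indices $i$.

The $\phi_i$ have bounded norms and disjoint supports in $\{1,\dots,T-1\}$. On this event, Bessel's inequality gives

$$
\Big\|\ell J_0\sum_jR^j\mathcal E\Lambda_ja\Big\|\ge c\mu^{1/2-d}\tau\|a\| .
$$

The last term of (12) has norm $o_p(\tau)$. Choosing $\mu$ large, according to $\delta$, proves part 1.

**Proof of parts 2 and 3:** Let

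$$
H=\ell\,[R\mathcal E\Lambda_1,\dots,R^d\mathcal E\Lambda_d,\ R\mathcal E\Lambda_2],\qquad [h]=\|Hh\|+\tau\|h\| .
$$

The last block of $H$ is needed only for part 5.

*Differences.* Put $x=Hh$. By (17), $x=\ell\sum_jR^je_j$ with $\|e_j\|\lesssim\sqrt T\|h\|$. Thus $\Delta x=\sum_jR^{j-1}e_j$ and $R\Delta x=x/\ell$.

With $Z=(I+R)^{-1}$, we have $I=Z^{d-1}+\sum_{i=1}^{d-1}Z^iR$. Applying this identity to $\Delta x$ and using (14) gives

$$
\|\Delta x\|\le\sum_j\|e_j\|+(d-1)\|x\|/\ell\lesssim\ell^{-1/2}[h]. \tag{19}
$$

Since $\|x\|\le2\|J_0x\|+\|\Delta x\|$, it follows that

$$
[h]\lesssim\|J_0Hh\|+\tau\|h\|. \tag{20}
$$

*Products with the stationary part.* We use the Beveridge–Nelson decomposition (Phillips and Solo, 1992),

$$
\beta'\eta_n=\Omega\epsilon_n-(\tilde u_n-\tilde u_{n-1}),\qquad \Omega=\beta'\sum_i\Psi_i,\qquad \tilde u_n=\beta'\sum_{i\ge0}\sum_{j>i}\Psi_j\epsilon_{n-i}.
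$$

Summation by parts, with $x_0=0$, yields

$$
U'J_0x=\sum_{n<T}\Omega\epsilon_nx_{n-1}+\sum_{n<T}(\Omega\epsilon_n+\tilde u_{n-1})(\Delta x)_n-\tilde u_{T-1}x_{T-1}. \tag{21}
$$

We show that each of the three terms has norm $\lesssim\sqrt m\,[h]$.

The coefficient norms of $\tilde u$ sum to at most $K$. The argument for (17), together with (19), therefore bounds the second term by $\sqrt{T+m}\,\ell^{-1/2}[h]\lesssim\sqrt m\,[h]$. For the third term, use $\mathbb E\|\tilde u_{T-1}\|^2\le K^2m$.

For the first term, let $H_n'$ be the $n$-th row of $H$, with $H_0=0$. In case (a), orthogonality of martingale differences gives

$$
\mathbb E\Big\|\sum_{n<T}\Omega\epsilon_nH_{n-1}'\Big\|_{\rm HS}^2\le C\,\mathbb E\|H\|_{\rm HS}^2\le C\tau^2,
$$

which is enough.

In case (b), put $V=\tau^2I+\sum_{n<T}H_{n-1}H_{n-1}'$. For a unit vector $v$, the variables $v'\Omega\epsilon_n$ are sub-Gaussian with variance proxy $K^4$, and $H_{n-1}$ is predictable. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta$,

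$$
\Big\|V^{-1/2}\sum_{n<T}H_{n-1}\,v'\Omega\epsilon_n\Big\|^2\le K^4\big\{\log\det(V/\tau^2)+2\log(1/\delta)\big\}.
$$

Each block $B=\ell R^j\mathcal E\Lambda$ of $H$ satisfies $\mathbb EBB'/\tau^2\preceq K^2R^jR'^j$. Fischer's inequality, concavity of $\log\det$ and (13) give

$$
\mathbb E\log\det(V/\tau^2)\le\sum_B\log\det\big(I+\mathbb EBB'/\tau^2\big)\le2\sum_{j\le d}\sum_{i\ge1}\log\{1+C(k/i)^{2j}\}\le Ck .
$$

Take a union bound over a $1/2$-net of at most $5^r$ unit vectors $v$. Since $h'Vh\le[h]^2$, the first term of (21) is $\lesssim\sqrt m\,[h]$.

Combining (21) with (20), (17) and (11), we obtain the implication

$$
\|z-J_0Hh\|\lesssim\sqrt T\|h\|\quad\Longrightarrow\quad\|U'z\|\lesssim\sqrt m\,(\|z\|+\tau\|h\|). \tag{22}
$$

*Conclusion.* Take $z=FN^{-1}a$ and $h=(a',\dots,a',0')'$. The premise of (22) holds by (12), and $\tau\|h\|\lesssim\|z\|$ by part 1. Hence $\|U'z\|\lesssim\sqrt m\|z\|$ on $\operatorname{Col}F$, which is part 3.

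With the same $h$, (12), (19) and (20) give

$$
\|DN^{-1}a\|\lesssim\ell^{-1/2}[h]+\sqrt T\|a\|\lesssim\ell^{-1/2}\|z\|,
$$

which is part 2.

**Proof of part 4:** Choose $j$ with $k_j\ge k/d$. For $z\in\mathbb R^T$, the $j$-th block of $N^{-1}\bar F'z$ is

$$
\ell\sum_{i\le j}\ell^{i-j}A_j'C_i\mathcal E'R'^iz+\ell^{1-j}A_j'\bar\eta'z .
$$

We have $\|C_j'A_j\|_{\rm HS}\ge\sqrt{k/d}/K$. Apply (18) with $\lambda$ large enough, depending on $\delta$. With probability at least $1-\delta$, the term $i=j$ then has norm at least $c\tau\|R'^jz\|-C\tau\|z\|$ for all $z$.

By (18) with $\lambda=1$, (15) and (17), the remaining terms are $\lesssim\tau\ell^{-1}\|R'^jz\|+\tau\|z\|$. Since $\ell\to\infty$, another application of (15) gives

$$
\tau\|R'z\|\lesssim\|N^{-1}\bar F'z\|+\tau\|z\|. \tag{23}
$$

Apply (23) to $J_0'z$, where $z$ lies in the leading $i$-dimensional left singular subspace of $J_0R$. By (13) and $\|N^{-1}\|\le1$, we get $\tau k/i\lesssim s_i(F)+\tau$ simultaneously for all $i\le k$. Part 1 gives $\tau\lesssim s_i(F)$. Hence $s_i(F)\gtrsim\tau k/i\ge T/\sqrt i$.

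**Proof of part 5:** When $d=2$, we have $\Lambda_2=C_2'A$ and

$$
\Delta\bar F=S\mathcal E\Lambda_2+\mathcal EC_1'A+\Delta\bar\eta A .
$$

Since $J_1S=J_0S+J_1$, (17) shows that

$$
\|D-\ell J_\iota R\mathcal E\Lambda_2\|\lesssim\sqrt T,\qquad \iota=0,1. \tag{24}
$$

By (18), $\|D'z\|\lesssim\tau(\|R'J_\iota'z\|+\|z\|)$ for both values of $\iota$. The first assertion now follows from (23).

Apply that assertion to $z\perp\operatorname{Col}F$, and then to $z=(FN^{-1})^{+\prime}a$. Using part 1, we obtain

$$
\|Q_FD\|\lesssim\tau,\qquad \|(FN^{-1})^+D\|\lesssim1 .
$$

Given $a$, put $a_*=(FN^{-1})^+Da$ and

$$
z=Q_FDa=Da-FN^{-1}a_*,\qquad h=(-a_*',-a_*',a')'.
$$

The premise of (22) holds by (12) and (24). Moreover, $\|z\|+\tau\|h\|\lesssim\tau\|a\|$. Thus $\|U'Q_FD\|\lesssim\tau\sqrt m$. ∎

### A.3. Upper bounds

**Proof of Proposition 4.1:** If $\mathbf Y$ is replaced by $\mathbf X$, Algorithm 1 extracts the principal directions, and (5) holds with $\kappa=1$. Lemma A.1(1), (17) and (11) give $s=s_k(F)\gtrsim\tau$ and $\|U\|/s=o_p(1)$. Theorem 4.3 and Lemma A.1(3) then yield

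$$
\|FA'\hat\beta_{\rm PCA}\|\lesssim\sqrt m+(T+m)/\tau\lesssim\sqrt m .
$$

This is the first bound in (3). By Lemma A.1(1), $\|NA'\hat\beta_{\rm PCA}\|\lesssim\sqrt m/\tau$, which gives the others. ∎

**Proof of Theorem 4.4:** As before, $s\gtrsim\tau$ and $\|U\|/s=o_p(1)$. Since $\mathbf Y-\mathbf X=DA'+(U_+-U)\beta'$, Lemma A.1(5) gives

$$
\|(\mathbf Y-\mathbf X)'z\|\lesssim\min\{\|\mathbf X'z\|,\|\mathbf Y'z\|\}+s\|z\| .
$$

Hence the first two conditions in (5) hold with $\kappa=O_p(1)$.

By Lemma A.1(2), with probability tending to one, $a'F'Ga\ge\|Fa\|^2/2$ for all $a$. On this event $s_k(\mathbf X'\mathbf Y)\ge s_k(F'G)\ge s^2/2$. Thus Theorem 4.3 applies with probability tending to one.

Furthermore, $Q_F\mathbf Y=Q_FDA'+Q_FU_+\beta'$, so

$$
\|\mathbf Y'Q_FU\|\le\|D'Q_FU\|+\|U_+\|\|U\|\lesssim\tau\sqrt m .
$$

It follows from (6) and Lemma A.1(3) that $\|FA'\hat\beta_{\rm PLS}\|\lesssim\sqrt m$. This gives (3), as in the previous proof.

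It remains to consider $\hat k$. For all $i<k$, Lemma A.1(4) gives

$$
\|Q_i\mathbf X\|^2\ge s_{i+1}(F)^2\gtrsim T^2/(i+1).
$$

The ratio of the last expression to the threshold is at least $\tau/\sqrt{T+m}\to\infty$. Also $\sigma_{i+1}>0$ for these $i$.

At $i=k$, Theorem 4.3 gives $\|Q_k\mathbf X\|^2\le4\|U\|^2\lesssim T+m$. By (11), this is of smaller order than the threshold. Therefore $\mathbb P(\hat k=k)\to1$. ∎

### A.4. Sharpness

We first record a bound used in both proofs. Let $\mathbf x=S^j\mathcal E$, where $\mathcal E$ is a $T\times k$ standard Gaussian matrix. Projecting away the leading $\lfloor k/4\rfloor$ left singular vectors of $S^j$ and using (13), we find

$$
\mathbb E\sum_{i>k/4}s_i(\mathbf x)^2\le k\sum_{i>k/4}s_i(S^j)^2\le Ck^2\ell^{2j}.
$$

Singular values with index larger than $T$ are taken to be zero. At least $k/4$ of the terms on the left are no smaller than $s_{\lfloor k/2\rfloor+1}(\mathbf x)^2$. Hence

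$$
\mathbb E\,s_{\lfloor k/2\rfloor+1}(\mathbf x)^2\le C\tau^2\ell^{2j-2}. \tag{25}
$$

**Proof of Proposition 5.2:** We use the standard reduction to a Bayes risk. The loss $\|A_j'\tilde\beta\|$ is the operator norm distance between the projections onto $\operatorname{Col}\tilde\beta$ and $\mathcal H^S$. For two parameters of norm at most one, the distance between the corresponding stability spaces is

$$
\big\|(I+\tilde\Theta\tilde\Theta')^{-1/2}(\Theta-\tilde\Theta)(I+\Theta'\Theta)^{-1/2}\big\|\ge\|\Theta-\tilde\Theta\|/2 .
$$

Let $\tilde\Theta$ be a parameter of norm at most one whose stability space is closest to $\operatorname{Col}\tilde\beta$. Then $\|\tilde\Theta-\Theta\|\le4\|A_j'\tilde\beta\|$ whenever $\|\Theta\|\le1$.

Give $\Theta$ independent $N(0,\omega^2)$ entries, where

$$
\omega=\min\big\{(\tau\ell^{j-1})^{-1},\ (20\sqrt m)^{-1}\big\}.
$$

Since $\mathbb E\|\Theta\|\le2\omega\sqrt m$, we have $\mathbb P(\|\Theta\|>1)\le0.1$.

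Given the data, the rows of $\Theta$ are independent Gaussian vectors with covariance $(\mathbf x'\mathbf x+\omega^{-2}I)^{-1}$, where $\mathbf x=[x_1,\dots,x_T]'$. By (25), with probability at least $0.9$ this covariance has $\lceil k/2\rceil$ eigenvalues of size at least $\omega^2/C^2$.

Restrict $\Theta$ to the corresponding eigenspace. By Anderson's (1955) inequality, translating a symmetric convex set cannot increase its centred Gaussian measure. The posterior probability that $\|\tilde\Theta-\Theta\|\le t\omega\sqrt m$ is therefore at most $\mathbb P(\|Z\|\le Ct\sqrt m)$, where $Z$ is an $r\times\lceil k/2\rceil$ standard Gaussian matrix. Since $Z$ has a row or a column with at least $m/3$ entries, this probability is at most $0.1$ for a small constant $t$.

Consequently, with probability at least $0.81-0.1>1/2$, both $\|\Theta\|\le1$ and $\|A_j'\tilde\beta\|\ge t\omega\sqrt m/4$. Some $\Theta$ of norm at most one therefore satisfies the stated bound. ∎

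**Proof of Theorem 5.3:** The assumptions are immediate, since $k\le T^{1/9}$ and $m\le2T$. As in the proof of Theorem 4.4, parts 1 and 2 of Lemma A.1 give $s_k(\mathbf X'\mathbf Y)>0$ with probability tending to one. The algorithm then completes $k$ steps.

Write

$$
\mathbf X=[f,Z],\qquad Z=[g,U],\qquad F=[f,g],\qquad \mathbf Y=[f+y,Z_+],
$$

where $f$ is the $\mathsf I(3)$ column and $g$ contains the random walks. Put $\zeta=T\sqrt k$. Second moments, (17) and Lemma A.1(1) give

$$
\|Z\|+\|Z_+\|\lesssim\zeta,\quad \|U\|\lesssim\sqrt T,\quad \|y\|\lesssim T^2,\quad \|f\|\gtrsim T^3k^{-5/2},\quad s_k(F)\gtrsim\tau .
$$

Apply Lemma A.1(1) also to the system enlarged by the coordinate $\Delta^{-2}\epsilon_{0n}$. The added column differs from $y$ by a vector of norm $O_p(T)$, so

$$
\|Q_Fy\|\gtrsim\tau\ell=T^2k^{-3/2}.
$$

Finally, $U$ is a standard Gaussian matrix independent of $[F,y]$, and $r/k\to\infty$. With probability tending to one,

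$$
\|U'z\|\ge\sqrt r\,\|z\|/2\qquad\text{for all }z\in\operatorname{Col}[F,y].
$$

Fix $\gamma>0$, and let $\mathcal A=\{s_k(A'W_k)\ge\gamma\}$. Since $\|A'\hat\beta_{\rm PLS}\|^2=1-s_k(A'W_k)^2$, it suffices to prove that $\mathbb P(\mathcal A)\to0$.

Fix $\delta>0$. Take an event of probability at least $1-\delta$ on which the bounds above, and the bound $s_{\lfloor(k-1)/2\rfloor+1}(g)\lesssim\tau$ from (25), hold with fixed constants. We show that its intersection with $\mathcal A$ is empty for large $T$. From now on we work on this intersection, with constants depending on $\gamma$ and $\delta$. There, $\operatorname{Col}(\mathbf XW_k)=\operatorname{Col}(F+UL)$ for some $L$ with $\|L\|\le1/\gamma$.

*Step 1: the first deflation removes $f$.* For large $T$, we have $\sigma_1\ge f'(f+y)\ge\|f\|^2/2$ and $\|\mathbf Y\|\le2\|f\|$. The last $m-1$ coordinates of $w_1$ form the vector $Z'\mathbf Yc_1/\sigma_1$, whose norm is $\lesssim\zeta/\|f\|\to0$. Since $Q_1\mathbf Xw_1=0$,

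$$
\|Q_1f\|\lesssim\zeta^2/\|f\|\lesssim k^{7/2}/T\to0 .
$$

Let $e_1$ be the first coordinate vector. For $2\le i\le k$, it follows that

$$
\|Q_{i-1}\mathbf X\|\lesssim\zeta,\qquad \nu_i\le\|Q_1\mathbf Y\|\lesssim T^2,\qquad s_2(M_i)\le\|M_i(I-e_1e_1')\|\lesssim\zeta^2. \tag{26}
$$

*Step 2: one response dominates.* Write $(I-Q_{i-1})y=(F+UL)a$. Since $s_k(F+UL)\gtrsim\tau$, we have $\|a\|\lesssim T\sqrt k$. Therefore, for $2\le i\le k$,

$$
\begin{aligned}
\sigma_i&\ge\|U'Q_{i-1}(f+y)\|\\
&\ge\|U'(y-Fa)\|-\|U\|^2\|L\|\|a\|-\|U\|\|Q_1f\|\\
&\ge c\sqrt r\,T^2k^{-3/2}-CT^2\sqrt k\ \gtrsim\ \zeta^2k^2 .
\end{aligned}
$$

Together with (26), this gives $\|(I-e_1e_1')c_i\|\lesssim k^{-2}$. Hence, for large $T$,

$$
\nu_i\gtrsim\zeta k^2,\qquad \prod_{i=2}^{k-1}|c_i'c_{i+1}|\ge\tfrac12 . \tag{27}
$$

*Step 3: approximate bidiagonalisation.* Let $B=(q_i'\mathbf Xw_j)_{2\le i,j\le k}$. It is upper triangular, with $B_{ii}=\|t_i\|=\sigma_i/\nu_i\lesssim\zeta$. By (4), $\nu_i\mathbf X'q_i=\sigma_iw_i-M_{i+1}c_i$. Consequently,

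$$
\frac{|B_{i,i+1}|}{B_{i+1,i+1}}=\frac{\nu_{i+1}}{\nu_i}\,|c_i'c_{i+1}|,\qquad
\Big(\sum_{j\ge i+2}B_{ij}^2\Big)^{1/2}\le\frac{s_2(M_{i+1})}{\nu_i}\lesssim\frac{\zeta}{k^2}. \tag{28}
$$

The bidiagonal part $B_0$ of $B$ thus satisfies $\|B-B_0\|\lesssim\zeta k^{-3/2}=o(\tau)$.

The matrix $B$ is the trailing block of the triangular factor of $\mathbf XW_k$, so $B^{-1}$ is the trailing block of the inverse of that factor. Hence

$$
s_{k-1}(B)\ge s_k(\mathbf XW_k)\ge\gamma s_k(F)-\|U\|\gtrsim\tau .
$$

In the other direction, $s_i(B)\le s_i(Q_1\mathbf X)\le s_i(g)+o(\tau)$.

Let $\lambda_1\ge\dots\ge\lambda_{k-1}$ be the eigenvalues of the tridiagonal matrix $\mathcal J=B_0'B_0$. We have shown that $\lambda_{k-1}\gtrsim\tau^2$, and that $\lambda_i\lesssim\tau^2$ for at least $k/3$ indices $i\le k-2$.

*Step 4: the corner entry of $\mathcal J^{-1}$.* We use the polynomial argument of Demko et al. (1984). Let $\pi(x)=\prod_{i\le k-2}(1-x/\lambda_i)$. The matrix $\mathcal J^{-1}(I-\pi(\mathcal J))$ is a polynomial of degree $k-3$ in $\mathcal J$, so its corner entry, indexed by $(2,k)$, vanishes. Therefore

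$$
|(\mathcal J^{-1})_{2k}|\le\|\mathcal J^{-1}\pi(\mathcal J)\|=\frac{\pi(\lambda_{k-1})}{\lambda_{k-1}}\lesssim\frac{k\,e^{-ck}}{T^2}.
$$

On the other hand, inverting the bidiagonal matrix $B_0$ and using (26)–(28) gives

$$
|(\mathcal J^{-1})_{2k}|=\frac1{B_{22}B_{kk}}\prod_{i=2}^{k-1}\frac{|B_{i,i+1}|}{B_{i+1,i+1}}\ge\frac{\nu_k}{2\nu_2B_{22}B_{kk}}\gtrsim\frac{k^{3/2}}{T^3}.
$$

These two bounds imply $e^{ck}\le CT$, which fails for large $T$ because $k/\log T\to\infty$. Thus $\limsup\mathbb P(\mathcal A)\le\delta$. Since $\delta$ is arbitrary, the proof is complete. ∎
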